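# On the exact sampling rate of Langevin recursions with conditionally L-mixing data streams

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study stochastic gradient Langevin dynamics in fixed dimension, with Lipschitz, strongly monotone updates and stationary data generated by i.i.d. innovations. For conditionally L-mixing data of order $(2,4)$, Barkhagen et al. gave a Wasserstein-2 guarantee of order almost $\lambda^{1/2}$ in the step size $\lambda$. For independent data with four moments the order is known to be $\lambda$. We show that the worst-case long-run error, over streams of order $(2,4)$ with bounded mixing constants, has exact order $\lambda^{3/4}|\ln\lambda|^{-1/8}$. With the best deterministic step sizes, accuracy $\epsilon$ takes of the order of $\epsilon^{-4/3}|\ln\epsilon|^{-1/6}$ iterations in the worst case. The lower bounds use a Gaussian target and moving-average data, and one fixed stream attains the exponent $3/4$. We also find the worst-case rate for every order $(r,p)$ with $2\le r\le p<\infty$.

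## 1 Introduction

The task is to draw an approximate sample from
$$\pi(d\theta)\propto e^{-U(\theta)}\,d\theta,\qquad \theta\in\mathbb R^d,$$
where $U$ is strongly convex and $h:=\nabla U$ is observed only through unbiased estimates computed from a stationary data stream.

Barkhagen, Chau, Moulines, Rásonyi, Sabanis and Zhang [1] analyse the resulting Langevin recursion for streams that are conditionally L-mixing of order $(2,4)$. They show by an example that its pathwise distance from the exact-gradient recursion can be of order $\sqrt\lambda$. That example does not settle how close the *law* of the iterates is to $\pi$. We determine this distance in the worst case under their hypotheses, including its logarithmic factor.

## 2 Main results

We write $\|\cdot\|_p$ for the $L^p$ norm of a random vector and $W_2$ for the Wasserstein distance of order 2. Let $\varepsilon_i$, $i\in\mathbb Z$, be i.i.d. with values in a Polish space. A *stream* is an $\mathbb R^m$-valued process $X_t=g(\varepsilon_t,\varepsilon_{t-1},\ldots)$ with $g$ measurable. Let $\xi_t$, $t\ge1$, be i.i.d. standard Gaussian vectors and let $\theta_0\in L^2$. The three objects $\theta_0$, $(\varepsilon_i)$, $(\xi_t)$ are independent.

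For deterministic step sizes $\lambda_t>0$, consider
$$\theta_{t+1}=\theta_t-\lambda_{t+1}H(\theta_t,X_{t+1})+\sqrt{2\lambda_{t+1}}\,\xi_{t+1},\qquad e_t:=W_2(\mathrm{Law}(\theta_t),\pi).\tag{1}$$
The scheme of [1] has a constant step $\lambda_t=\lambda$.

**Assumption 2.1.** *We have $EH(\theta,X_0)=h(\theta)$ and*
$$|H(\theta,x)-H(\theta',x')|\le L(|\theta-\theta'|+|x-x'|).$$

**Assumption 2.2.** *For a measurable $a:\mathbb R^m\to\mathbb R_+$ with $\bar a:=Ea(X_0)>0$,*
$$\langle\theta-\theta',H(\theta,x)-H(\theta',x)\rangle\ge a(x)|\theta-\theta'|^2 .$$

This follows from Assumption 2.2 of [1]. We do not require $a$ to be constant.

**Assumption 2.3.** *The stream is conditionally L-mixing of order $(r,p)$, where $2\le r\le p<\infty$. Its mixing constant $[X]_{r,p}$, defined in Section 3, is at most $\Lambda$.*

Our rates are expressed through
$$\beta:=\frac r2\Big(1-\frac1p\Big),\qquad 
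\phi(\lambda):=\begin{cases}\lambda^\beta|\ln\lambda|^{(1-2\beta)/4},&\beta<1,\\ \lambda,&\beta\ge1.\end{cases}$$
For the order $(2,4)$ used in [1], $\beta=3/4$ and $\phi(\lambda)=\lambda^{3/4}|\ln\lambda|^{-1/8}$.

**Example 2.4.** Take $d=m=1$, $H(\theta,x)=\theta+x$ and a centred stream, so that $\pi=N(0,1)$. We call this the *Gaussian model*. It satisfies the Lipschitz and monotonicity assumptions of [1], with constant $a$.

The exponent $3/4$ can be seen informally as follows. Let $X$ consist of bursts of height $\pm\lambda^{-1/2}$ and duration $\lambda^{-1/2}$, each step starting a burst with probability $\lambda^{5/2}$. Then $[X]_{2,4}$ is bounded as $\lambda\to0$. One burst displaces the iterate by an amount of order one, and the last $1/\lambda$ steps contain a burst with probability of order $\lambda^{3/2}$. This suggests $e_t^2\approx\lambda^{3/2}$. The logarithm arises because the displacement must be enlarged to order $\sqrt{|\ln\lambda|}$ before it stands out from the tails of $\pi$.

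**Theorem 2.5.** *Let $2\le r\le p<\infty$ and $\beta<1$. In the Gaussian model the following hold, with $c>0$ and $n_0$ depending only on $r,p$.*

*(i) For each $n\ge n_0$ there is a centred stream with $[X]_{r,p}\le1$ such that*
$$e_t\ge c\,\phi(1/n)$$
*in each of these cases:*

- *(a) the step is a constant $\lambda\in[1/n,1]$, $t\ge1/\lambda$, and $\theta_0$ is arbitrary;*
- *(b) the deterministic steps are arbitrary, $t\le n$, and $\theta_0=1$.*

*(ii) There is a single centred stream with $[X]_{r,p}\le1$ such that $e_t\ge c\lambda^\beta|\ln\lambda|^{-4}$ for every constant step $\lambda\le1/n_0$, every $t\ge1/\lambda$ and every $\theta_0$.*

No other model satisfying our assumptions has a worse rate.

**Theorem 2.6.** *Under Assumptions 2.1–2.3 there are $C,c,\lambda_0>0$, depending only on $d,L,\bar a,r,p,\Lambda$, such that for each constant step $\lambda\le\lambda_0$,*
$$e_t\le C\big(e^{-c\lambda t}e_0+\phi(\lambda)\big),\qquad t\in\mathbb N.$$

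To count iterations, put $n_*(\epsilon):=\epsilon^{-1/\beta}|\ln\epsilon|^{(1-2\beta)/(4\beta)}$. For order $(2,4)$ this is $\epsilon^{-4/3}|\ln\epsilon|^{-1/6}$.

**Corollary 2.7.** *Let $2\le r\le p<\infty$ and $\beta<1$, and let $\epsilon$ be small enough.*

*(i) Under Assumptions 2.1–2.3, a suitable constant step gives $e_t\le\epsilon$ for $t\ge Cn_*(\epsilon)|\ln\epsilon|$. Suitable nonincreasing steps give $e_t\le\epsilon$ for $t\ge Cn_*(\epsilon)$. Here $C$ also depends on $e_0$.*

*(ii) In the Gaussian model with $\theta_0=1$ there is a centred stream, depending on $\epsilon$, with $[X]_{r,p}\le1$ and the following property. For any deterministic steps, $e_t\le\epsilon$ forces $t\ge cn_*(\epsilon)$. For a constant step $\lambda\le1/2$, it forces $t\ge cn_*(\epsilon)|\ln\epsilon|$.*

**Remark 2.8.** Corollary 2.6 of [1] asks for $\epsilon^{-2-\kappa}\ln(1/\epsilon)$ iterations, with $\kappa>0$ arbitrary. Thus its exponent can be lowered to $4/3$ and no further. The published paper [2] has the exponent $2+\kappa$ under conditional L-mixing of all orders. Under the same mixing condition, [4] obtains the rate $\sqrt\lambda$ in $W_1$ without convexity.

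More is known for independent data. With $U\in C^2$ strongly convex and $h$ Lipschitz, Pedrotti and Whalley [10] prove a bias of order $\lambda$ for exact gradients. Paulin and Whalley [9] extend this to i.i.d. gradient noise with four moments. Theorem 2.5 shows that the extension fails at order $(2,4)$, although four moments are still available. For $X=0$ the Gaussian model has limit law $N(0,2/(2-\lambda))$, so the rate in Theorem 2.6 is also exact when $\beta\ge1$. Hence first-order accuracy holds over the whole class precisely when $r(1-1/p)\ge2$. For $r=2$, no finite $p$ suffices.

The closest lower bounds also concern independent noise. The spike example of [9] gives order $\sqrt\lambda$ under a variance bound, which corresponds to our case $r=p=2$. Xiong and Rao [16, Proposition 3.6] obtain a lower bound of order $\lambda^{7/8}$ for one noise law with infinite third moment. Our streams use rare symmetric spikes as in [9], but spread each one over a window whose length balances the moment and mixing constraints.

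## 3 Conditional L-mixing

L-mixing is due to Gerencsér [6], and its conditional form to Chau, Kumar, Rásonyi and Sabanis [5]. Put $\mathcal G_n=\sigma(\varepsilon_i,\,i\le n)$ and $\mathcal G_n^+=\sigma(\varepsilon_i,\,i>n)$. For a stream in $L^r$, set
$$M_r=\sup_{t\ge0}E^{1/r}\big[|X_t|^r\,\big|\,\mathcal G_0\big],$$
$$\gamma_r(\tau)=\sup_{t\ge\tau}E^{1/r}\Big[\big|X_t-E[X_t|\mathcal G^+_{t-\tau}\vee\mathcal G_0]\big|^r\,\Big|\,\mathcal G_0\Big],\qquad \Gamma_r=\sum_{\tau\ge1}\gamma_r(\tau),$$
and
$$[X]_{r,p}:=\|M_r\|_p+\|\Gamma_r\|_p .$$
By stationarity, moving the time origin does not change the laws of $M_r$ and $\Gamma_r$. So $[X]_{r,p}<\infty$ is exactly conditional L-mixing of order $(r,p)$ in the sense of [1]. For fixed innovations, $[\,\cdot\,]_{r,p}$ is homogeneous, and it is countably subadditive by the conditional Minkowski inequality.

In Sections 3 and 4, Assumptions 2.1–2.3 hold. The constants $C,c>0$ may change from line to line and depend only on $d,L,\bar a,r,p,\Lambda$.

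Write
$$X_t^{[\tau]}=E[X_t|\mathcal G_{t-\tau}^+],\qquad \bar\gamma(\tau)=\|X_0-X_0^{[\tau]}\|_r .$$
Then $X_t^{[\tau]}$ is a function of $\varepsilon_{t-\tau+1},\dots,\varepsilon_t$, and $X_t^{[0]}$ is constant. Let $\mathbb D=\{1,2,4,\dots\}$ and $\ell'=\lfloor\ell/2\rfloor$.

**Lemma 3.1.** *We have $\|X_0\|_p\le\Lambda$, $\sum_{\tau\ge1}\bar\gamma(\tau)\le\Lambda$, and*
$$\sum_{\ell\in\mathbb D}\ell\,\big\|X_0^{[\ell]}-X_0^{[\ell']}\big\|_r\le C.\tag{2}$$

*Proof.* The first claim holds because $|X_0|\le M_r$.

Fix $\tau\ge1$. For $t\ge\tau$, let $Q_t$ be the expression under the supremum in $\gamma_r(\tau)$. Replacing $X_t$ by $X_t^{[t]}$ changes $Q_t$ by at most $2\bar\gamma(t)$ in $L^r$. Since $\mathcal G_0^+$ is independent of $\mathcal G_0$, the new expression is the number $\|X_t^{[t]}-X_t^{[\tau]}\|_r$. Therefore
$$\|Q_t-\bar\gamma(\tau)\|_r\le3\bar\gamma(t),$$
which tends to zero by martingale convergence. Passing to an a.s. convergent subsequence gives $\gamma_r(\tau)\ge\bar\gamma(\tau)$ a.s. This proves the second claim.

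Conditional expectation is a contraction, so $\bar\gamma(\ell)\le2\bar\gamma(\tau)$ for $\tau\le\ell$. Hence $\ell\bar\gamma(\ell)\le4\sum_{\ell/2<\tau\le\ell}\bar\gamma(\tau)$. Together with $\bar\gamma(0)\le2\Lambda$, this gives (2). □

We shall use the Fuk–Nagaev inequality [8]. For independent centred real variables $V_i$, $\alpha\ge2$ and $y>0$, it states that
$$P\Big(\Big|\sum V_i\Big|>y\Big)\le C_\alpha y^{-\alpha}\sum E|V_i|^\alpha+2\exp\Big(-c_\alpha y^2\Big/\sum EV_i^2\Big).\tag{3}$$
Applying it separately at each range of dependence is a method of Liu, Xiao and Wu [7] and Wu and Wu [15].

From now on $\lambda\le1/2$, and
$$T:=\lfloor1/\lambda\rfloor,\qquad s:=2\beta+1=r+1-r/p,\qquad \Xi(x):=\lambda\sum_{k=1}^T|x_k| .$$

**Lemma 3.2.** *For $K\ge K_0:=2\Lambda+2$,*
$$E\big[\Xi(X)^2\,1_{\{\Xi(X)>K\}}\big]\le C\lambda^{2\beta}K^{1-2\beta}.$$

*Proof.* Let $D_k^\ell$ be $|X_k^{[\ell]}|-|X_k^{[\ell']}|$ minus its mean, and let $\Sigma_\ell=\sum_{k=1}^TD_k^\ell$. Lemma 3.1 gives $\|D_k^\ell\|_r\le C/\ell$ and $\|D_k^\ell\|_p\le C$. Also,
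$$\Sigma:=\sum_{k=1}^T(|X_k|-E|X_k|)=\sum_{\ell\in\mathbb D}\Sigma_\ell .$$

Cut $\Sigma_\ell$ into consecutive blocks of length $\ell$, the last possibly shorter. The odd blocks are independent, and so are the even ones. The $\alpha$-th absolute moments of the blocks add up to at most $T\ell^{\alpha-1}\|D_0^\ell\|_\alpha^\alpha$. Using (3) with $\alpha=p$ and with $\alpha=r$, we get
$$P(|\Sigma_\ell|>y)\le CT\min\{\ell^{p-1}y^{-p},\ \ell^{-1}y^{-r}\}+4e^{-cy^2\ell/T}.\tag{4}$$

For $x\ge T$ put $\ell_*=x^{1-r/p}\in[1,x]$ and
$$y_\ell=c_1x\min\{\ell/\ell_*,\ \ell_*/\ell\}^{1/(2r)},$$
where $c_1=c_1(r)$ is small enough that $\sum_{\ell\in\mathbb D}y_\ell\le x$. At $y=y_\ell$, the first term of (4) is at most
$$CTx^{-s}(\ell/\ell_*)^{p-1-p/(2r)}\quad\text{if }\ell\le\ell_*,\qquad CTx^{-s}(\ell_*/\ell)^{1/2}\quad\text{if }\ell>\ell_* .$$
Both ratios carry positive exponents, so these terms sum to at most $CTx^{-s}$. The minimum in $y_\ell$ is at least $1/(\ell x)$, whence $y_\ell^2\ell/T\ge c\sqrt{\ell x}$. The exponential terms therefore sum to at most $Cx^{-s}$. We conclude that $P(|\Sigma|>x)\le CTx^{-s}$ for $x\ge T$.

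On $\{\Xi(X)>K_0\}$ we have $\Xi(X)\le2\lambda\Sigma$. Hence $P(\Xi(X)>y)\le C\lambda^{s-1}y^{-s}$ for $y\ge K_0$. If $s>2$, integration completes the proof. If $s=2$, use instead $\|\Sigma\|_2\le\sum_{\ell\in\mathbb D}C\sqrt{T/\ell}\le C\sqrt T$. □

## 4 Ergodic properties of the recursion

As in [1], we work on blocks of $T$ steps. We show that blocks with $\Xi(X)\le K$ cause an error of at most $Ce^{CK^2}\lambda$. Lemma 3.2 controls the remaining blocks.

We may assume that $H$ is smooth in $\theta$, with bounded $\theta$-derivatives of every positive order. Indeed, convolve $H(\cdot,x)$ and $U$ with a smooth, even, compactly supported probability density of small width. This preserves $L$ and $a$. As the width tends to zero, $H$ and $U$ converge uniformly, so each iterate converges in $L^2$ and the target converges in $W_2$. None of our constants depends on the width.

After a translation we may also assume $h(0)=0$. Then
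$$\bar a|y|^2/2\le U(y)-U(0)\le L|y|^2/2,$$
so $\int e^{c|y|^2}\,\pi(dy)\le C$. Throughout, $\lambda\le\lambda_0\le1/(2L)$, and $\lambda_0$ is decreased when necessary. The norm of $L^2(\pi)$ is written $\|\cdot\|_\pi$.

We first freeze the data. Call $F=(F_1,\dots,F_T)$ *admissible* if each $F_k:\mathbb R^d\to\mathbb R^d$ is smooth and $L$-Lipschitz, has bounded derivatives of every positive order, and satisfies $b_k(F):=\sup|F_k-h|<\infty$. Put $b(F)=\lambda\sum_kb_k(F)$.

For $0<u\le\lambda T$ let $k(u)=\lceil u/\lambda\rceil$ and $\underline u=\lambda(k(u)-1)$. With a standard Brownian motion $B$ and an independent starting point $Y_0=Z_0\sim\pi$, define
$$dY_u=-F_{k(u)}(Y_{\underline u})\,du+\sqrt2\,dB_u,\qquad dZ_u=-h(Z_u)\,du+\sqrt2\,dB_u .$$
The process $Z$ is stationary. We denote its semigroup by $P_u$ and the law of $Y_u$ by $\rho_u^F$.

**Lemma 4.1.** *For admissible $F$, $u\le\lambda T$ and $f\in L^2(\pi)$,*
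$$\|Y_u-Z_u\|_2\le C(1+b(F)),\qquad \|f(Y_u)\|_{3/2}\le Ce^{Cb(F)^2}\|f\|_\pi .$$

*Proof.* Write $b=b(F)$ and $\mathcal E=\int_0^{\lambda T}|Z_v-Z_{\underline v}|\,dv$. For every common starting point, Gronwall's lemma gives
$$|Y_u-Z_u|\le e^L(b+L\mathcal E).\tag{5}$$
We have $|Z_v-Z_{\underline v}|\le L\int_{\underline v}^v|Z_w|\,dw+\sqrt2|B_v-B_{\underline v}|$. Stationarity and Jensen's inequality then give $Ee^{c\mathcal E^2/\lambda}\le C$. The first claim follows.

Fix the Brownian path, and let $\Phi$ and $\Psi$ map the starting point to $Y_u$ and $Z_u$, respectively. The flow $\Psi$ is an $e^L$-Lipschitz diffeomorphism. An Euler step of length $\delta\le\lambda$ is a diffeomorphism whose inverse has Lipschitz constant at most $(1-\delta L)^{-1}\le e^{2\delta L}$. Thus $\Theta=\Phi^{-1}\circ\Psi$ satisfies $|\det D\Theta|\le e^{3dL}$. By (5) it also satisfies $|\Theta(z)-z|\le C(b+\mathcal E)$, where $\mathcal E$ is computed from the starting point $z$.

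Convexity gives $U(\Theta(z))\ge U(z)-L|z||\Theta(z)-z|$. Substitute $y=\Theta(z)$ in $\int|f(\Phi(y))|^{3/2}\pi(dy)$ and average over the Brownian path. With Hölder's inequality, this yields
$$E|f(Y_u)|^{3/2}\le CE\Big[|f(Z_u)|^{3/2}e^{C|Z_0|(b+\mathcal E)}\Big]\le C\|f\|_\pi^{3/2}\,\big\|e^{C|Z_0|(b+\mathcal E)}\big\|_4 .$$
By Young's inequality and the exponential moments of $|Z_0|^2$ and $\mathcal E^2/\lambda$, the last norm is at most $Ce^{Cb^2}$ when $\lambda_0$ is small. □

The next identity is a discrete version of the integration by parts formula for shifts, cf. [13]. It involves only first derivatives of the drift.

**Lemma 4.2.** *Let*
$$S_u=h(Y_0)+\frac1{\sqrt2}\int_0^uDF_{k(v)}(Y_{\underline v})^\top dB_v .$$
*Then $\|S_u\|_6\le C$. If $\psi(y,z)$ is smooth, and $\psi$ and its gradient grow at most polynomially, then*
$$E\big[(\nabla_y+\nabla_z)\psi(Y_u,Y_{\underline u})\big]=E\big[\psi(Y_u,Y_{\underline u})S_u\big].$$

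*Proof.* The moment bound holds because $|h(y)|\le L|y|$ and the integrand is bounded in terms of $L$ and $d$.

Let $k=k(u)$, $u_j=\min\{j\lambda,u\}$, $\delta_j=u_j-u_{j-1}$ and $y_j=Y_{u_j}$. The density of $(y_0,\dots,y_k)$ is proportional to $e^{-\mathcal U}$, where
$$\mathcal U=U(y_0)+\sum_{j=1}^k\frac{|y_j-y_{j-1}+\delta_jF_j(y_{j-1})|^2}{4\delta_j}.$$
Direct differentiation gives $\sum_{j=0}^k\nabla_{y_j}\mathcal U=S_u$. Now integrate by parts with the operator $\sum_j\nabla_{y_j}$. □

Let $C_b^\infty$ denote the smooth functions that are bounded together with all their derivatives.

**Lemma 4.3.** *Let $F,F'$ be admissible with $b(F),b(F')\le b$. For $f\in C_b^\infty$,*
$$|\rho_u^F(f)-\rho_u^{F'}(f)|\le Ce^{Cb^2}\|f\|_\pi\ \lambda\sum_{j\le k(u):\,F_j\ne F_j'}\big(1+\sup|F_j-F'_j|\big).$$

*Proof.* Put $G_j=F_j'-F_j$. For $\vartheta\in[0,1]$, the sequence $F+\vartheta G$ is admissible and $b(F+\vartheta G)\le b$. Use the notation of the preceding proof for this sequence, and set $f_j(y)=E[f(y_k)\,|\,y_j=y]$. By the chain rule,
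$$\frac d{d\vartheta}Ef(y_k)=-\sum_{j=1}^k\delta_j\,E\langle\nabla f_j(y_j),G_j(y_{j-1})\rangle .$$
Apply Lemma 4.2 at time $u_j$ to the coordinates of $f_j(y)G_j(z)$, and then use the Markov property. The derivative becomes
$$E\Big[f(y_k)\sum_{j=1}^k\delta_j\big(\operatorname{div}G_j(y_{j-1})-\langle G_j(y_{j-1}),S_{u_j}\rangle\big)\Big].$$
Here $|\operatorname{div}G_j|\le2dL$, and the $j$-th term vanishes if $F_j=F_j'$. Apply Hölder's inequality with exponents $3/2$ and $3$, use Lemma 4.1, and integrate over $\vartheta$. □

**Lemma 4.4.** *For admissible $F$, a vector field $V\in C_b^\infty$ and $k=k(u)$,*
$$\big|E\langle V(Y_u),F_k(Y_{\underline u})-F_k(Y_u)\rangle\big|\le C\lambda\,e^{Cb(F)^2}(1+b_k(F))\big(\|V\|_\pi+\|DV\|_\pi\big).$$

*Proof.* Let $\psi(y,z)=\langle V(y),F_k(z)-F_k(y)\rangle$. Since $\psi(z,z)=0$, Itô's formula writes the expectation as
$$\int_{\underline u}^uE\big[\Delta_y\psi-\langle F_k(z),\nabla_y\psi\rangle\big]\,dv,$$
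with $(y,z)=(Y_v,Y_{\underline u})$. Applying Lemma 4.2 to each $\partial_{y_i}\psi$ turns the integrand into
$$E\Big[\langle\nabla_y\psi,\,S_v-F_k(z)\rangle-\sum_{i=1}^d\langle\partial_iV(y),\partial_iF_k(z)\rangle\Big].$$
Its absolute value is at most
$$CE\Big[(|V|+|DV|)(Y_v)\,\big(1+|Y_v|+|Y_{\underline u}|\big)\,\big(1+|S_v|+b_k(F)+|Y_{\underline u}|\big)\Big].$$
Lemma 4.1 with $f=|\cdot|^4$ bounds $\|Y_v\|_6$ and $\|Y_{\underline u}\|_6$ by $Ce^{Cb(F)^2}$. Hölder's inequality with exponents $3/2,6,6$ and Lemma 4.1 complete the proof. □

We now average over the data. For $x=(x_1,\dots,x_T)$, let $\rho_u^x$ be the law corresponding to $F_k=H(\cdot,x_k)$. This sequence is admissible, with
$$b_k(F)\le L(|x_k|+\Lambda),\qquad b(F)\le L(\Xi(x)+\Lambda).\tag{6}$$
The mixture $E\rho^X_{n\lambda}$ is the law of $\theta_n$ when $\theta_0\sim\pi$. We shall use Peyre's inequality [11]: for a probability measure $\mu$,
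$$W_2(\mu,\pi)\le2\sup\{|\mu(f)-\pi(f)|:\ \|\nabla f\|_\pi\le1\}.\tag{7}$$

**Lemma 4.5.** *For $n\le T$ we have $W_2(E\rho_{n\lambda}^X,\pi)\le C\phi(\lambda)$.*

*Proof.* Fix $K\ge K_0$ and define
$$\chi(x)=\min\{1,(K+1-\Xi(x))_+\},\qquad \mu=E\big[\chi(X)\rho_{n\lambda}^X+(1-\chi(X))\pi\big].$$
Leave the common part of $\mu$ and $E\rho^X_{n\lambda}$ in place, and couple the rest through $(Y_{n\lambda},Z_{n\lambda})$. Lemmas 4.1 and 3.2 give
$$W_2^2(E\rho_{n\lambda}^X,\mu)\le CE\big[\Xi(X)^21_{\{\Xi(X)>K\}}\big]\le C\lambda^{2\beta}K^{1-2\beta}.\tag{8}$$

To compare $\mu$ with $\pi$ we use the backward equation, as in the weak error analysis of [12]. Let $f\in C_c^\infty$ and $V_u=\nabla P_{n\lambda-u}f$. This field belongs to $C_b^\infty$, because the derivatives of $h$ are bounded. For fixed $x$, Itô's formula gives, with $k=k(u)$,
$$
\begin{aligned}
\pi(f)-\rho^x_{n\lambda}(f)={}&\int_0^{n\lambda}E\langle V_u(Y_u),H(Y_{\underline u},x_k)-H(Y_u,x_k)\rangle\,du\\
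&+\int_0^{n\lambda}\rho_u^x\big(\langle V_u,H(\cdot,x_k)-h\rangle\big)\,du .
\end{aligned}\tag{9}
$$
Multiply by $\chi(x)$ and integrate against the law of $X$. By Lemma 4.4 and (6), the first integrand contributes at most
$$C\lambda e^{CK^2}(\|V_u\|_\pi+\|DV_u\|_\pi).\tag{10}$$

For the second integrand, fix $u$. We first note that for $\varphi\in C_b^\infty$ and all $x,x'$,
$$|\chi(x)\rho_u^x(\varphi)-\chi(x')\rho_u^{x'}(\varphi)|\le C\lambda e^{CK^2}\|\varphi\|_\pi\,N(x,x'),\tag{11}$$
where
$$N(x,x')=\sum_{j=1}^T|x_j-x_j'|+\#\{1\le j\le k:\ x_j\neq x_j'\}.$$
Indeed, $|\chi(x)-\chi(x')|\le\lambda\sum_j|x_j-x_j'|$. If both weights are positive, then $\Xi(x),\Xi(x')\le K+1$, and (11) follows from Lemmas 4.1 and 4.3. If $\chi(x)>0=\chi(x')$, the left side equals $|\chi(x)-\chi(x')||\rho_u^x(\varphi)|$, and Lemma 4.1 suffices. The remaining cases are symmetric or trivial.

For $\ell\in\mathbb D$, let $Q_\ell(y)$ be $H(y,X_k^{[\ell]})-H(y,X_k^{[\ell']})$ minus its mean, and put $\bar Q_\ell=\sup_y|Q_\ell(y)|$. By Assumption 2.1 and (2),
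$$\sum_{\ell\in\mathbb D}\ell\,\|\bar Q_\ell\|_2\le C,\qquad H(\cdot,X_k)-h=\sum_{\ell\in\mathbb D}Q_\ell .$$

Following the coupling idea of [14], construct $X'$ by replacing $\varepsilon_{k-\ell+1},\dots,\varepsilon_k$ with independent copies. Then $X'$ is independent of the centred field $Q_\ell$, so
$$E\big[\chi(X')\rho_u^{X'}(\langle V_u,Q_\ell\rangle)\big]=0 .$$
For $j\le k-\ell$ we have $X_j'=X_j$. For $k-\ell<j\le k$ we have $\|X_j-X_j'\|_2\le2\Lambda$, and for $j>k$ we have $\|X_j-X_j'\|_2\le2\bar\gamma(j-k)$. Hence $\|N(X,X')\|_2\le C\ell$.

Apply (11) pathwise with $\varphi=\langle V_u,Q_\ell\rangle$, and then the Cauchy–Schwarz inequality:
$$\big|E\big[\chi(X)\rho_u^X(\langle V_u,Q_\ell\rangle)\big]\big|\le C\lambda e^{CK^2}\|V_u\|_\pi\ \ell\,\|\bar Q_\ell\|_2 .$$
Summing over $\ell$ shows that the second integrand in (9) also contributes at most (10).

The integrated Bochner identity [3] reads
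$$\frac d{du}\|\nabla P_uf\|_\pi^2=-2\|\nabla^2P_uf\|_\pi^2-2\int\langle\nabla^2U\,\nabla P_uf,\nabla P_uf\rangle\,d\pi .$$
As $U$ is convex, it gives $\|\nabla P_uf\|_\pi\le\|\nabla f\|_\pi$ and $\int_0^1\|\nabla^2P_uf\|_\pi^2\,du\le\|\nabla f\|_\pi^2/2$. Integrating (10) therefore yields
$$|\mu(f)-\pi(f)|\le C\lambda e^{CK^2}\|\nabla f\|_\pi .$$
By Lemma 4.1, $d\mu/d\pi\in L^2(\pi)$. So this bound extends by density to the Sobolev space $H^1(\pi)$, which contains all test functions in (7) by the Poincaré inequality for $\pi$.

Combining (7) and (8), we obtain for some constant $C_1$
$$W_2(E\rho^X_{n\lambda},\pi)\le C\lambda e^{C_1K^2}+C\lambda^\beta K^{1/2-\beta}.$$
If $\beta\ge1$, take $K=K_0$. If $\beta<1$, choose $K$ by $C_1K^2=(1-\beta)|\ln\lambda|/2$, which ensures $K\ge K_0$ when $\lambda_0$ is small. The first term is then $C\lambda^{(1+\beta)/2}\le C\phi(\lambda)$, and the second is $C\phi(\lambda)$. □

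*Proof of Theorem 2.6.* Suppose that, after a deterministic time $t$, the recursion makes $n\le T$ steps of size $\lambda$. Construct $X^*$ by replacing all $\varepsilon_i$, $i\le t$, with independent copies. Let $\theta^*$ start from $\theta_t$ at time $t$ and use $X^*$ with the same Gaussian noise. Gronwall's lemma and Lemma 3.1 give
$$\|\theta_{t+n}-\theta^*_{t+n}\|_2\le\lambda Le^L\sum_{j=1}^n2\bar\gamma(j)\le C\lambda .$$

The stream $X^*$ is independent of $\theta_t$. Choose $\tilde\theta_t\sim\pi$ optimally coupled with $\theta_t$, so that the pair is independent of $X^*$ and of the future Gaussian noise. Run $\tilde\theta$ with the same inputs as $\theta^*$. By Assumptions 2.1 and 2.2, a step with datum $x$ multiplies the squared distance by at most $1-2\lambda a(x)+\lambda^2L^2$. Hence
$$\|\theta^*_{t+n}-\tilde\theta_{t+n}\|_2\le\varrho_ne_t,\qquad \varrho_n^2:=e^{\lambda L^2}E\exp\Big(-2\lambda\sum_{j=1}^na(X_j)\Big)\le C.$$

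Since $a\le L$, the variable $y=\lambda\sum_{j=1}^Ta(X_j)$ lies in $[0,L]$. Its mean is at least $\bar a/2$. By convexity, $e^{-2y}\le1-y(1-e^{-2L})/L$. Thus, for small $\lambda_0$, we have $\varrho_T\le\varrho$ for a constant $\varrho\in(0,1)$.

The law of $\tilde\theta_{t+n}$ is $E\rho^X_{n\lambda}$, so Lemma 4.5 gives
$$e_{t+T}\le\varrho\,e_t+C\phi(\lambda),\qquad e_{t+n}\le Ce_t+C\phi(\lambda).\tag{12}$$
Iterate the first inequality over complete blocks, and use the second on the last block. □

## 5 Examples

Here $\beta<1$. Until the proof of Corollary 2.7, constants depend only on $r,p$.

For $J\ge1$, set
$$\ell=\lceil J^{1-r/p}\rceil,\qquad A=J/\ell,\qquad q=J^{-s}.$$
Let $\eta_i$, $i\in\mathbb Z$, be i.i.d., equal to $1$ and to $-1$ with probability $q/2$ each, and to $0$ otherwise. Define the centred stream
$$X_t^J=A(\eta_t+\eta_{t-1}+\dots+\eta_{t-\ell+1}).$$
Each nonzero innovation starts a burst of height $A$, duration $\ell$ and total mass $J$.

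**Lemma 5.1.** *There is $C_0\ge1$ such that $[X^J]_{r,p}\le C_0$ for all $J\ge1$.*

*Proof.* The variable $\nu=\sum_{j=0}^{\ell-1}|\eta_{-j}|$ is binomial with mean $q\ell\le2J^{-r}\le2$. For $\alpha\in\{r,p\}$ it follows that
$$E\nu^\alpha\le CE(e^\nu-1)\le CJ^{-r}.$$
As $A\le J^{r/p}$ and $A\ell=J$, we get $\|A\nu\|_p\le C$ and $\ell\|A\nu\|_r\le C$.

Separating the innovations up to time $0$ from the later ones gives $M_r\le A\nu+\|A\nu\|_r$. Moreover,
$$X_t^J-E[X_t^J|\mathcal G^+_{t-\tau}\vee\mathcal G_0]=A\sum_{\max\{0,t-\ell\}<i\le t-\tau}\eta_i .$$
This variable is independent of $\mathcal G_0$, has $L^r$ norm at most $\|A\nu\|_r$, and vanishes for $\tau\ge\ell$. Hence $\Gamma_r\le\ell\|A\nu\|_r$. □

**Lemma 5.2.** *Let $n\ge2$, $R=2\sqrt{\ln n}$ and $4nq\le1$. Let $I$ be a set of $2n$ integers, and let $z_i$, $i\in I$, be real numbers with $\sum_Iz_i\ge4nR$. If $\zeta\in L^2$ is independent of $(\eta_i)_{i\in I}$, then $\theta=\zeta-\sum_Iz_i\eta_i$ satisfies*
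$$W_2(\mathrm{Law}(\theta),N(0,1))\ge R\sqrt{nq}-1/n .$$

*Proof.* The function $\psi(y)=(|y|-R)_+^2$ is even and convex, so $\psi(\zeta-z)+\psi(\zeta+z)\ge2\psi(z)$. For each $i\in I$, the probability that $\eta_i$ is the only nonzero innovation in $I$ is $q(1-q)^{2n-1}\ge q/2$. These events are disjoint. By Jensen's inequality,
$$E\psi(\theta)\ge\frac q2\sum_{i\in I}\psi(z_i)\ge nq\,\psi(2R)=nqR^2 .$$
For a standard Gaussian $\xi$,
$$E\psi(\xi)=\sqrt{2/\pi}\int_0^\infty y^2e^{-(y+R)^2/2}\,dy\le e^{-R^2/2}=n^{-2}.$$
Since $\sqrt\psi$ is 1-Lipschitz, every coupling satisfies $\|\theta-\xi\|_2\ge\sqrt{E\psi(\theta)}-\sqrt{E\psi(\xi)}$. □

*Proof of Theorem 2.5.* In the Gaussian model,
$$\theta_t=\theta_0\prod_{k=1}^t(1-\lambda_k)-\sum_{k=1}^tw_kX_k+\mathcal N_t,\qquad w_k=\lambda_k\prod_{j=k+1}^t(1-\lambda_j),$$
where $\mathcal N_t$ is centred Gaussian and independent of $\theta_0$ and the data. The weights satisfy $\sum_kw_k=1-\prod_k(1-\lambda_k)$. Put $w_k=0$ for $k\notin\{1,\dots,t\}$, and consider the condition
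$$\sum_{k>t-n}w_k\ge\tfrac12,\qquad w_k\ge0\ \text{ for }k\le t-n.\tag{13}$$
In case (a) it holds, since the sum equals $1-(1-\lambda)^{\min\{n,t\}}\ge1-e^{-1}$. In case (b), if it fails then $E\theta_t>1/2$, so $e_t>1/2$ and there is nothing to prove. We may thus assume (13).

Suppose that $X$ is the sum of $\kappa X^J$, with $\kappa>0$, and a square-integrable stream independent of $(\eta_i)$. With $R=2\sqrt{\ln n}$, suppose also that
$$\ell\le n,\qquad 4nq\le1,\qquad \kappa J\ge8nR.\tag{14}$$
The coefficient of $\eta_i$ in $\theta_t$ is $-z_i$, where $z_i=\kappa A\sum_{k=i}^{i+\ell-1}w_k$. Take $I=\{t-2n+1,\dots,t\}$. Each $w_k$ with $t-n<k\le t$ occurs $\ell$ times in $\sum_Iz_i$. By (13),
$$\sum_Iz_i\ge\kappa A\ell/2\ge4nR .$$
Lemma 5.2 now gives
$$e_t\ge R\,n^{1/2}J^{-s/2}-1/n.\tag{15}$$

For (i), take $X=\kappa X^J$ with $\kappa=1/C_0$ and $J=8C_0nR$. Then $[X]_{r,p}\le1$. Condition (14) holds for large $n$, because $1-r/p<1$ and $s\ge2$. The first term in (15) is a constant multiple of $n^{-\beta}R^{1/2-\beta}$, and hence of $\phi(1/n)$. It dominates $1/n$ because $\beta<1$.

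For (ii), take independent innovation sequences for $J=2,4,8,\dots$ and regard them as a single i.i.d. sequence in $\{-1,0,1\}^{\mathbb N}$. Put
$$X=\sum_{j\ge1}\kappa_jX^{2^j},\qquad \kappa_j=\frac1{2C_0j^2}.$$
The series converges in $L^p$, and $[X]_{r,p}\le1$ by Lemma 5.1 and subadditivity.

Given $\lambda$, let $n=\lceil1/\lambda\rceil$, and let $j$ be the first index with $\kappa_j2^j\ge8nR$. For large $n$ we have $j\le C\ln n$, and $J=2^j$ satisfies $n\le J\le Cn(\ln n)^{5/2}$. So (14) holds with $\kappa=\kappa_j$. Since $s<3$, (15) gives $e_t\ge cn^{-\beta}(\ln n)^{-4}$ for large $n$. □

*Proof of Corollary 2.7.* For each fixed $\kappa>0$, the ratio $\phi(\kappa/n_*(\epsilon))/\epsilon$ tends to $\kappa^\beta\beta^{(2\beta-1)/4}$ as $\epsilon\to0$.

(i) For a constant step, apply Theorem 2.6 with $\lambda=\kappa/n_*(\epsilon)$ and $\kappa$ small.

For nonincreasing steps, choose $\sigma>1$ with $\sigma\varrho<1$. Let block $j\ge0$ consist of $T_j=\lceil\sigma^j/\lambda_0\rceil$ steps of size $1/T_j$. For small $\lambda_0$, the ratio $\phi(\lambda)/\lambda$ is nonincreasing on $(0,\lambda_0]$. Hence $\phi(1/T_i)\le2\sigma^{j-i}\phi(1/T_j)$ for $i\le j$.

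The inequalities (12) were proved with no restriction on earlier step sizes. For $t$ in block $j$ they give
$$e_t\le C\varrho^je_0+C\sum_{i\le j}\varrho^{j-i}\phi(1/T_i)\le C(1+e_0)\,\phi(1/T_j).$$
As $t\le CT_j$, we obtain $e_t\le C(1+e_0)\phi(1/t)$ for $t\ge2$, which proves the claim.

(ii) Take $n=\lfloor cn_*(\epsilon)\rfloor$, with $c$ so small that the lower bound in Theorem 2.5(i) exceeds $\epsilon$. Use the stream given there. By case (b), $e_t\le\epsilon$ forces $t>n$.

If the step is a constant $\lambda\le1/2$, then $e^{-2\lambda t}\le(1-\lambda)^t=E\theta_t\le\epsilon$. Thus $t\ge|\ln\epsilon|/(2\lambda)\ge1/\lambda$. Case (a) then forces $\lambda<1/n$, and so $t\ge n|\ln\epsilon|/2$. □

## 6 Questions for the future

The lower bounds concern the recursion (1) with deterministic steps. They do not cover algorithms that react to a burst, for instance by clipping or discarding data, and the best rate for such algorithms is not determined here.

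The logarithmic factor in $\phi$ is exact for the worst case over streams. For a single fixed stream, Theorems 2.5(ii) and 2.6 identify the exponent $\beta$ but leave a gap in the power of the logarithm. Finally, we have not tracked the dependence of the constants on the dimension.
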